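# Collisions Suffice: Edge Offloading with Size-Free Long-Run Regret per User under Independent Mobility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim, Zuo, Zhang and Joe-Wong model split learning on the mobile edge as a multi-player bandit and show that mobility forces linear regret on distributed algorithms. We ask how steep that regret must be. Suppose that $U$ users follow independent ergodic Markov chains and move with probability at most $p$ per round. They have indices and a common clock, may stay silent, and learn about one another only by sensing collisions. We give an algorithm whose regret over $T$ rounds, against the centralized optimum of each round, is $O(p^{1/5}\log^{2/5}(2/p))\,UT$ plus a one-time cost. That cost is polynomial in the network size, $1/p$ and a mixing parameter. The leading constant is absolute, so the long-run loss per user vanishes with $p$ uniformly over all network sizes, densities and layouts. Independence cannot be dropped. If users can contact only servers in range, then for every $p>0$ there is a network with dependent mobility on which every distributed algorithm loses almost the entire reward.**

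## I. Introduction

In split learning, a mobile user trains the first layers of a model and offloads the remaining layers to a nearby edge server. Kim et al. [1] cast the choice of server as a multi-player bandit problem called Edge-MSL. A user's location determines which servers it can use, and users who choose the same server collide. A controller that sees every location achieves sublinear regret. Distributed users do not see one another move, and their regret grows linearly [1, Theorem 2].

For a system designer, what matters is then the slope of the regret. The lower bound in [1] expresses it through the probability that an algorithm rediscovers the optimal allocation in a given round, and this probability could be tiny in a large network. This paper asks: **if each user moves rarely, can distributed users approach the centralized reward, however large and dense the network is?**

### A. Challenges: Coordination in a Network That Never Settles

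With $U$ users, up to $pU$ of them move in an average round. For fixed $p$ and large $U$ there need be **no quiet period** in which to recompute an allocation.

A user may also have **too many options to inspect**. It may stay at one location for only about $1/p$ rounds, and it can try one server per round. The number of servers in range can be far larger than $1/p$.

Finally, **the only signal is a collision**. A user cannot even listen to a server without disturbing it, and a negotiating partner may leave at any moment.

### B. Shortlists and an Auction without Messages

Our contributions are the following.

- For independent ergodic Markov mobility, we give an algorithm with long-run regret $O(p^{1/5}\log^{2/5}(2/p))$ per user and round on *every* network (Theorem 2). It assumes synchronized, indexed users who sense collisions and may stay silent. Servers are passive, and the reward parameters and transition matrices are unknown. The algorithm pays a one-time polynomial setup cost.
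- We show that the conclusion fails under dependent mobility, even if servers can store and relay unlimited messages for users in range (Theorem 1).
- We design an auction that runs on collisions alone and tolerates departures (Proposition 2). It operates on short lists of servers, which users select by means of prices that are learned once and never updated (Proposition 1).

Section II reviews earlier work, and Section III gives the model. Section IV constructs the shortlists. Section V proves the impossibility result and then the main theorem. Section VI concludes.

## II. Related Work

In **multi-player bandits** with static users, sublinear regret is attainable without a controller [2]. Our algorithm borrows three devices from this literature: keeping an arm after a collision-free pull [3], sending bits through collisions [4], and allocating arms by auction [5]. Naparstek and Leshem [6] implement an auction through carrier sensing, which lets a user listen without interfering. Xiong and Li [7] obtain logarithmic regret with changing arm sets, but their players exchange those sets in every round.

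**Distributed matching** algorithms often build on the classical auction [8], [9], as ours does. Near-optimal versions use explicit messages and a number of rounds that grows with the network [10], [11]. For worst-case inputs and local communication, such growth is unavoidable [12]. Periodic recomputation is a standard way to track a changing matching [13], but with these algorithms it requires $p$ to shrink as the network grows. We know of no earlier algorithm whose regret per user vanishes with $p$ uniformly over all networks.

The work closest to Section IV is the **local sparsification** of Ahmadian, Cohen and Roghani [14], [15]. There, independent requests each keep a few edges, and a central solver matches them. The idea that short lists can preserve a near-optimal matching under independent arrivals is theirs. We prove the version that we need, which is weighted, is specified by one price per server, and can be computed from samples. Bounds on the total correlation between matched vertices are also central to stochastic matching [16], [17]. Our covariance bound uses the martingale decomposition behind the Efron–Stein inequality [18].

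## III. System Model and Problem Formulation

**Physical Model.** There are $U$ users and $S$ servers, and we write $[N]=\{1,\dots,N\}$. In round $t$, user $u$ is at location $l_u^t$. As in [1], the expected reward of the pair $(u,s)$ is
$$w^t_{u,s}=Y_u\,X_{l_u^t,s}\,\mu_{u,s}.$$
The data quality $Y_u$, the context $X_{l,s}$ and the completion probability $\mu_{u,s}$ are arbitrary numbers in $[0,1]$. Server $s$ is *in range* at $l$ if $X_{l,s}>0$. We make no geometric assumption.

**Offloading and Collisions.** In each round a user sees its location and the contexts there. It then stays silent or requests one server in range. A requesting user observes whether anyone else requested the same server. If it is alone, it observes an independent Bernoulli$(\mu_{u,s})$ outcome and earns $Y_uX_{l_u^t,s}$ times that outcome. Colliding users earn nothing, and there is no other communication.

**User Mobility.** Movement does not depend on offloading decisions. Except in Theorem 1, we assume the following.

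**Assumption 1.** *The users' locations are independent finite Markov chains with arbitrary initial states. Each transition matrix $P_u$ is irreducible and aperiodic on that user's own set of locations, and $P_u(l,l)\ge 1-p$ for every $l$, where $0<p\le1$.*

Let $H\ge\max\{U,S\}$ be an integer such that every entry of every matrix power $P_u^H$ is at least $1/H$. Such an $H$ exists under Assumption 1. Each user knows its own index, $Y_u$, the round number, and $U,S,p,H$. Remark 1 removes the need to know $H$.

**Regret.** For edge weights $x$ and a matching $M$ of users to servers, let $x(M)$ be the total weight, and let $\mathrm{OPT}(x)=\max_M x(M)$. If $I_t$ is the set of collision-free requests in round $t$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t\in[T]}\big(\mathrm{OPT}(w^t)-w^t(I_t)\big).$$

Our algorithm is tuned by one integer $B\ge 8$, from which the quantities in Table I are derived.

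| Symbol | Value | Meaning |
|---|---|---|
| $\varepsilon$ | $1/B$ | accuracy |
| $k$ | $B^2$ | maximum shortlist size |
| $J$ | $\lceil\log_2(2B^4)\rceil$ | number of request probabilities used by a bidder |
| $\tau$ | $B^4(4J^2+1)$ | rounds per epoch |

TABLE I: Parameters of the algorithm.

## IV. Centralized Calibration of Shortlists

We first describe a computation that will be performed once. Let $x_1,\dots,x_U\in[0,1]^S$ be independent random weight vectors from which we can sample. We seek a rule by which each user, seeing only its own vector, keeps at most $k$ servers.

**Shortlist Rule.** Fix prices $q\in[0,1]^S$. User $u$ draws independent uniform perturbations $\zeta_{u,s}\in[0,\varepsilon]$ and computes the scores
$$c_{u,s}=x_{u,s}-\zeta_{u,s}-q_s .$$
Let $\theta_u$ be the larger of $0$ and its $(k+1)$-st highest score, with $\theta_u=0$ if $S\le k$. Put
$$g_{u,s}=c_{u,s}-\theta_u,\qquad A_u=\{s: g_{u,s}>0\}. \tag{1}$$
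The *shortlist* $A_u$ has at most $k$ servers. Scores are almost surely distinct, so $|A_u|=k$ whenever $\theta_u>0$. Let $\mathrm{OPT}_A(x)$ be the optimum over matchings that use only shortlisted pairs.

Let $M$ be a maximum-weight matching for $g$ that uses only positive edges. It is almost surely unique. Indeed, take two matchings and an edge $(u,s)$ that lies in just one of them. As $\zeta_{u,s}$ varies over the range where $g_{u,s}>0$, the threshold $\theta_u$ stays constant, so the two matchings tie for at most one value. Consequently, almost surely,
$$\text{every maximum-weight matching for } g \text{ contains } M. \tag{2}$$

Call $s$ *vacant* if it is unmatched in $M$. Let $F_s$ be the indicator of this event, and let $f_s(q)=\mathbb E F_s$. Algorithm 1 raises prices until every server is occasionally vacant.

---
**Algorithm 1: Price calibration.**

**Initialization:** $q=0$ and $\gamma=\varepsilon^2/U$.

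1. Estimate every $f_s(q)$ from $n$ fresh samples of $(x,\zeta)$.
2. If some server has an estimate below $2\varepsilon$, raise the price of one such server by $\gamma$ and go to Step 1. Otherwise output $q$.

---

A server with price $1$ is always vacant. Hence prices never exceed $1$, and there are at most $SUB^2+1$ iterations.

**Analysis.** We begin with two exchange properties. Let $M^{-v}$ be the matching defined like $M$ when user $v$ is absent.

**Lemma 1** (Exchange Properties). *(a) Almost surely, $M\triangle M^{-v}$ is empty or is a single path starting at $v$.*

*(b) Raising $q_s$ by $\gamma$ increases $f_s$ by at most $\varepsilon$, and does not increase $f_{s'}$ for any $s'\ne s$.*

*Proof:* (a) Removing $v$ leaves the other users' weights unchanged. A component of $M\triangle M^{-v}$ that avoids $v$ can be switched in either matching, so its two sides have equal weight. Both switches therefore preserve optimality. By (2), applied to both matchings, the component has no edges.

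(b) Raising $q_s$ is equivalent to adding $\gamma$ to $\zeta_{u,s}$ for every $u$. This changes the law of $\zeta$ by at most $U\gamma/\varepsilon=\varepsilon$ in total variation, which proves the first claim.

For the second claim, let $g'$ and $M'$ be the new weights and matching. Thresholds can only fall. Thus $g'$ arises from $g$ by adding a nonnegative bonus at each user and subtracting $\gamma$ at $s$.

Suppose that $s'\neq s$ is matched in $M$ but not in $M'$, and let $K$ be the path of $M\triangle M'$ that starts at $s'$. By (2), $g(M\cap K)>g(M'\cap K)$. Every user on $K$ is covered by $M\cap K$, and every server on $K$ other than $s'$ is covered by $M'\cap K$. So neither the bonuses nor the subtraction can reduce this gap. Switching $K$ then improves $M'$ under $g'$, a contradiction. ∎

Call $u$ *stranded* if it is unmatched in $M$ and $\theta_u>0$. Let $D_s$ count the stranded users whose shortlist contains $s$. The next lemma is the essential use of independence.

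**Lemma 2** (Vacancy and Unmet Demand). *For every $q$,*
$$\sum_s f_s(q)\,\mathbb E D_s\le U.$$

*Proof:* A positive edge cannot join an unmatched user to a vacant server. Hence $F_sD_s=0$, and so $f_s\,\mathbb E D_s=-\mathrm{Cov}(F_s,D_s)$.

Let $F^{-v}$ and $D^{-v}$ be the corresponding vectors without user $v$. By Lemma 1(a), adding $v$ either fills exactly one vacant server, or adds exactly one user (possibly $v$) to the unmatched users. No other vertex changes between matched and unmatched. Therefore
$$F=F^{-v}-\alpha^v,\qquad D=D^{-v}+\beta^v,$$
where $\alpha^v,\beta^v\in\{0,1\}^S$ and $\sum_s\alpha_s^v\le1$.

Write $\mathbb E_v$ for expectation given $(x_u,\zeta_u)_{u\le v}$, and let $\Delta_v=\mathbb E_v-\mathbb E_{v-1}$. Independence gives $\Delta_vF^{-v}=\Delta_vD^{-v}=0$. Since martingale differences are orthogonal,
$$
\begin{aligned}
-\mathrm{Cov}(F_s,D_s)&=\sum_v\mathbb E\big[\Delta_v\alpha^v_s\;\Delta_v\beta^v_s\big]\\
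&=\sum_v\Big(\mathbb E\big[\mathbb E_v\alpha_s^v\;\mathbb E_v\beta_s^v\big]-\mathbb E\big[\mathbb E_{v-1}\alpha_s^v\;\mathbb E_{v-1}\beta_s^v\big]\Big)\\
&\le\sum_v\mathbb E\,\alpha_s^v .
\end{aligned}
$$
Summing over $s$ completes the proof. ∎

**Proposition 1** (Shortlist Loss). *With probability at least $1-2S(SUB^2+1)e^{-2n\varepsilon^2}$, Algorithm 1 outputs prices for which, on a fresh draw of $(x,\zeta)$,*
$$\mathbb E\,\mathrm{OPT}_A(x)\ge\mathbb E\,\mathrm{OPT}(x)-10\varepsilon U .$$

*Proof:* By Hoeffding's inequality, all estimates are accurate to within $\varepsilon$ with the stated probability. Assume that they are. At termination, $f_s\ge\varepsilon$ for every $s$. A price is raised only when $f_s<3\varepsilon$, so Lemma 1(b) shows that $f_s\le4\varepsilon$ whenever $q_s>0$.

On every edge, $x_{u,s}-\zeta_{u,s}=g_{u,s}+q_s+\theta_u$. Hence
$$\mathrm{OPT}(x)\le\varepsilon U+g(M)+\sum_sq_s+\sum_u\theta_u\le\varepsilon U+x(M)+\sum_sq_sF_s+\#\{\text{stranded users}\},$$
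where the last step uses $\theta_u\le1$.

Since $4\varepsilon\le1/2$ and at most $U$ servers are matched,
$$\mathbb E\sum_sq_sF_s\le\sum_{s:\,q_s>0}f_s\le8\varepsilon\sum_s(1-f_s)\le8\varepsilon U.$$
Each stranded user contributes exactly $k$ to $\sum_sD_s$. By Lemma 2, the expected number of stranded users is at most $U/(\varepsilon k)=\varepsilon U$. Finally, $M$ uses only shortlisted pairs. ∎

## V. Distributed Offloading through Collisions

### A. Performance Limits under Dependent Mobility

We first show that slow movement alone is not enough. The construction combines the hidden private item of Dobzinski, Nisan and Oren [10] with a high-girth argument of the kind used in [12].

**Theorem 1** (Lower Bound without Independence). *For all $p\in(0,1]$ and $\delta\in(0,1)$, there is an instance that satisfies Assumption 1 except for independence, and on which every distributed algorithm has*
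$$\mathcal R(T)\ge(1-\delta)UT\quad\text{for all }T.$$
*This holds even if users know the instance and share random coins, one user is served in every collision, and servers have memory and accept requests and send replies of unlimited length.*

*Proof:* Choose an integer $r\ge1$ with $(1-p)^r\le\delta/3$, and an integer $d\ge3r/\delta$. For any two degrees of at least $2$, there are finite bipartite graphs with those degrees on their two sides and arbitrarily large girth [19]. Take such a graph with girth greater than $2r+3$, in which users have degree $d-1$ and *shared* servers have degree at least $3d/\delta$. It has at most $\delta U/3$ shared servers. Attach one *private* server to each user, and call the resulting graph $G$.

A *shuffle* occurs in round 1, and independently with probability $p$ in each later round. It draws a uniform bijection $\sigma$ from the server vertices of $G$ to the labels $[S]$. The location of $u$ becomes the set $\sigma(N(u))$, where $N(u)$ is its neighborhood. Let $X_{l,s}=\mathbf 1[s\in l]$ and $Y_u=\mu_{u,s}=1$.

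Viewed alone, each user resamples a uniform $d$-subset of $[S]$ with probability $p$ per round, so its chain has the required properties. The optimum is always $U$.

We claim that $u$ requests its private server within $r$ rounds of the latest shuffle with probability at most $r/d$. Condition on the shuffle times, the history before that shuffle, all random coins, and $\sigma$ outside $N(u)$. What remains is a uniform assignment of $u$'s $d$ labels to $N(u)$.

Compare two such assignments that differ on a set $Z\subseteq N(u)$. Suppose that under the first, $u$ requests no vertex of $Z$ during the first $i\le r$ rounds. Initially, the states in the two executions differ only at $Z$ and at its neighbors other than $u$. While $u$ behaves identically, differences spread along at most two edges of $G-u$ per round. By the girth bound, every vertex of $N(u)\setminus Z$ is at distance more than $2r+1$ from $Z$ in $G-u$. By induction, $u$ has the same observations in both executions through round $i$.

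Thus, given the vertices behind the labels requested so far, $u$'s next request is determined and the remaining labels are still uniformly assigned. The user is sampling $N(u)$ without replacement, which proves the claim.

The reward in a round is at most the number of shared servers plus the number of users at their private server. Its expectation is therefore at most
$$\delta U/3+U\big((1-p)^r+r/d\big)\le\delta U. \qquad ∎$$

### B. An Auction on Passive Servers

**Algorithm Intuition.** In an ascending auction, a server's price must be stored and compared with new bids. Here the user who holds the server stores the price, and a public timetable performs the comparison. Time is divided into frames, and in each frame a server is open to just one bid value. The holder steps aside only when that value is one more than its price. Lower bidders meet collisions, while a bidder with the right value finds the server empty. Random offsets in the timetable spread each user's bids over different frames.

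**Description.** An *epoch* has $B^4$ *frames*, numbered from $0$, of $4J^2+1$ rounds each. At its start, user $u$ has integer weights $a_{u,s}\in\{0,\dots,B\}$ and a list $A_u$ of at most $k$ servers in range. Each server has a commonly known offset $o_s\in\mathbb Z_B$. In frame $i$, server $s$ is *open to* the unique bid $b\in[B]$ with $b\equiv i+o_s\pmod B$.

User $u$ divides $A_u$ into $B$ ordered classes according to the residue of $a_{u,s}-o_s$ modulo $B$. Let $\Gamma_u$ be the size of the largest class. Its *plan* consists of the steps $(z,h,r)$ generated by the nested loops
$$z=B-1,\dots,0;\qquad h=1,\dots,\Gamma_u;\qquad r=0,\dots,B-1.$$
Step $(z,h,r)$ occupies one frame $i\equiv r\pmod B$. In it, the user bids $a_{u,s}-z$ at the $h$-th server $s$ of class $z+r \bmod B$. If there is no such server, or the bid is not positive, the user is silent.

By construction, a server is always open to the bid placed there. The planned bids of $u$ at $s$ are $1,2,\dots,a_{u,s}$, in that order. A plan has $B^2\Gamma_u$ steps and at most $B^3$ bids. Competing bidders use decreasing request probabilities, as in the Decay protocol [20].

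---
**Algorithm 2: One epoch of the auction, for user $u$.**

**Initialization:** The user is *searching*. A searching user with no steps left becomes *done* and stays silent.

In each frame $i$:

1. **Searching.** If the next step has $r\not\equiv i \pmod B$, stay silent. Otherwise execute it. To bid $b$ at $s$:
   - For $j=1,\dots,J$, spend $4J$ rounds requesting $s$ independently with probability $2^{-j}$.
   - At the first collision-free request, the user *wins*. It requests $s$ in all remaining rounds of the frame, and then becomes the *holder* of $s$ at price $b$.
   - A bidder that has not won is silent in the last round.
2. **Holding $s$ at price $y$.** If $s$ is not open to $y+1$, request $s$ in every round. Otherwise *yield*: request $s$ only in the last round. If that request collides, the user is *evicted* and resumes searching where its plan stopped.
3. **Moving.** As soon as its location changes, the user abandons its role and stays silent until the epoch ends.

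---

**Proposition 2** (Auction Loss). *Fix $a$ and the lists, and let $x=a/B$. Suppose that the offsets are independent and uniform, and that each user moves with probability at most $p$ per round. Then, summing over the rounds of the epoch,*
$$\frac1\tau\,\mathbb E\sum_t\big(\mathrm{OPT}_A(x)-x(I_t)\big)\le10\varepsilon U+3p\tau U.$$

*Proof:* Let $m$ be the number of users who move during the epoch, so that $\mathbb E m\le p\tau U$. Let $n_i$ count the searching users at the start of frame $i$, and let $e_i$ count the holders due to yield in that frame.

*Step 1: Holders form a matching, and evictions are few.* A winner keeps requesting its server, so no one else can win there in that frame unless the winner moves. Thus at most one winner is present in the last round. A previous holder that neither moves nor yields prevents all wins. One that yields and does not move is evicted exactly when a winner is present in the last round. By induction, each server has at most one holder at the end of every frame.

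At the end of each frame, give every holder a potential equal to its price and every other user potential $0$. Freeze a user's potential once it moves. An eviction replaces a holder at price $y$ by a holder at price $y+1$, and no other event lowers a potential. The total potential is at most $BU$, so there are at most $BU$ evictions.

*Step 2: Little time is spent searching or yielding.* Each of a user's class sizes has mean at most $k/B=B$, and their variances sum to at most $k=B^2$. Bounding the largest deviation by the Euclidean norm of all deviations gives $\mathbb E\Gamma_u\le2B$.

A searching user executes one step per frame, except for a wait of fewer than $B$ frames after each eviction. Hence
$$\mathbb E\sum_in_i\le2B^3U+B^2U\le3B^3U. \tag{3}$$
There are at most $(B+1)U$ holding spells, and a spell of $\ell$ frames contains at most $\ell/B+1$ yields. Hence
$$\sum_ie_i\le B^3U+(B+1)U\le2B^3U. \tag{4}$$

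*Step 3: Few servers malfunction.* Draw each bidder's coins at the start of the frame. Call a server *spoiled* if either of the following happens at some point in the epoch:

- A user makes its first move while holding the server, or during a frame in which it is due to bid there.
- The server has bidders in some frame, and their coins give no round with exactly one request.

The first case spoils at most $m$ servers.

For the second case, suppose there are $\nu$ bidders, with $1\le\nu\le B^4$. Some $j\in[J]$ has $\lambda:=\nu2^{-j}\in(1/4,1/2]$. Each of the $4J$ corresponding rounds has exactly one request with probability at least $\lambda(1-\lambda)\ge3/16$. The failure probability is therefore at most $(13/16)^{4J}\le2^{-J}\le B^{-4}$.

It follows that for every $\nu\ge1$, the failure probability given the past is at most $\nu B^{-4}$. There are at most $B^3U$ bids in all. Thus the number $N_{\rm sp}$ of spoiled servers satisfies
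$$\mathbb E N_{\rm sp}\le\mathbb Em+\varepsilon U. \tag{5}$$

*Step 4: The other servers behave as in an auction.* Let $y_s$ be the price of the holder of $s$, or $0$ if there is none. We claim that at an unspoiled server, $y_s$ never decreases, and $y_s\ge b$ after any frame in which a bid $b$ is placed.

Use induction over frames. A user who bids $b>1$ has already bid $b-1$ there, so $y_s\ge b-1$ at the start of the frame. This is also true for $b=1$. If $y_s\ge b$, the holder does not yield and keeps the server. If $y_s=b-1$, the server has no holder or its holder yields. Some bidder then wins, and the price becomes $b$. In a frame without bids nothing changes. This proves the claim.

*Step 5: The holders' matching is nearly optimal.* Let $M_i$ be that matching at the start of frame $i$. For a holder $u$, let $z_u$ be the value of $z$ in the step at which it won. Then
$$a(M_i)=\sum_sy_s+\sum_{\text{holders }u}z_u.$$
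A holder has completed all steps with $z>z_u$. By Step 4, $a_{u,s}\le y_s+z_u+1$ for every unspoiled $s\in A_u$. Likewise, a user that is done has $a_{u,s}\le y_s$ for every unspoiled $s\in A_u$.

Take an optimal shortlisted matching, and delete its edges at spoiled servers, at searching users, and at users who move during the epoch. Summing the preceding inequalities over the remaining edges and dividing by $B$ gives
$$\mathrm{OPT}_A(x)\le x(M_i)+\varepsilon U+N_{\rm sp}+n_i+m.$$
A holder makes a collision-free request in every round of frame $i$ unless it moves, yields, or faces a bidder. So for every round $t$ of that frame,
$$\mathrm{OPT}_A(x)-x(I_t)\le\varepsilon U+N_{\rm sp}+2m+2n_i+e_i .$$
Averaging over the $B^4$ frames and applying (3)–(5) proves the proposition. ∎

### C. The Complete Algorithm

It remains to learn the weights and to distribute the prices and offsets. This is done once, so it may be slow.

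Let $\Lambda=\lceil C_0\ln(HB)\rceil$ for a sufficiently large absolute constant $C_0$. Put $n=B^2\Lambda$ and $n'=n(SUB^2+1)$. A *block* consists of $H^3\Lambda$ rounds.

**Broadcasting through Collisions.** A user *can reach* $s$ if $s$ is in range at some location of its chain. Join two users if they can reach a common server, and call the connected components *groups*. Distinct groups never interact.

Suppose that every user holds a bit. Assign one block to each triple $(u,v,s)$ with $u\ne v$. In this block, $v$ requests $s$ whenever it is in range, $u$ does the same if its bit is $1$, and everyone else is silent. If $v$ sees a collision, it sets its own bit to $1$. Repeat the whole sequence of blocks $U$ times.

Suppose that $u$ and $v$ are simultaneously in range of $s$ at least once in each of their blocks for which both can reach $s$. Then every user ends with the OR of its group's bits. Applying this procedure once per bit, with all other users starting from $0$, lets a user broadcast to its group.

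---
**Algorithm 3: Distributed offloading from collisions.**

1. **Estimation.** Assign $n$ blocks to each pair $(u,s)$. In each of them, $u$ alone requests $s$ once, at the first opportunity. Let $\hat\mu_{u,s}$ be the mean outcome, or $0$ if there is none. Define $a_{u,s}(l)=\lfloor B\,Y_uX_{l,s}\hat\mu_{u,s}\rfloor$.
2. **Sampling.** At the end of each of the next $n'$ blocks, every user records its current vector $a_u(l_u^t)$.
3. **Calibration.** Each user in turn broadcasts a $1$, to announce its presence, followed by its records. In each group, the member of lowest index runs Algorithm 1 for that group on the samples $x=a/B$ and draws independent uniform offsets. It broadcasts the prices and offsets. All messages are padded to fixed lengths.
4. **Operation.** At the start of every epoch, each user forms its shortlist by (1), using $x_u=a_u(l_u^t)/B$ and fresh perturbations. It then runs Algorithm 2.

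---

A shortlisted server has $x_{u,s}>0$, so it is in range. Steps 1–3 take a fixed number $T_0\le(HB)^{O(1)}$ of rounds.

**Theorem 2** (Size-Free Regret per User). *There is an absolute constant $C$ such that, in the model of Section III and under Assumption 1, some distributed algorithm satisfies, for every network and every $T$,*
$$\mathcal R(T)\le C\,p^{1/5}\log^{2/5}(2/p)\;UT+(2H/p)^{C}.$$

*Proof:* Let $B$ be the largest integer $B\ge8$ for which $p\tau\le1/B$. If there is none, $p$ exceeds an absolute constant, and the theorem follows from $\mathcal R(T)\le UT$. Otherwise $B\le1/p$ and $B\tau=\Theta(B^5\log^2B)$, so the maximality of $B$ gives
$$\varepsilon=O\big(p^{1/5}\log^{2/5}(2/p)\big). \tag{6}$$
Run Algorithm 3 with this value of $B$.

*The setup succeeds.* A block of Step 1 or Step 3 *fails* if the one or two users assigned to it can reach its server but are never all in range at once. From any state, they are all in range $H$ rounds later with probability at least $H^{-2}$. A block therefore fails with probability at most $(1-H^{-2})^{H^2\Lambda}\le e^{-\Lambda}$.

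Also, two copies of one user's chain can be coupled within $H$ rounds with probability at least $1/H$. After one block, each user's location is thus within total variation $e^{-\Lambda}$ of its stationary law, given the past.

Draw the completion outcomes of each pair in advance, independently of the trajectories. If no block fails, the output of the setup is a fixed function of these outcomes, the locations sampled in Step 2, and the coins of Step 3. The sampled locations, together with the locations at the start of Step 4, can be coupled to independent stationary draws except with probability $U(n'+1)e^{-\Lambda}$.

Now apply Hoeffding's inequality to the estimates $\hat\mu$, and apply Proposition 1 to each group conditionally on $\hat\mu$. All the exceptional probabilities sum to at most $\Lambda(HB)^{O(1)}e^{-\Lambda}$, which is at most $\varepsilon$ for large $C_0$. At a cost of $\varepsilon UT$ in regret, we may therefore assume the following.

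1. For every reachable pair, $|\hat\mu_{u,s}-\mu_{u,s}|\le\varepsilon$. Hence $w-2\varepsilon\le x\le w+\varepsilon$ entrywise, at every location a user can visit.
2. In each group, the prices satisfy the conclusion of Proposition 1 for the stationary law of $x$.
3. During Step 4 the trajectories are stationary and mutually independent. The trajectories, the offsets and the pair $(\hat\mu,q)$ are independent of one another.

*Each epoch loses little.* The optimum and the reward are sums over groups, so the bounds for the groups add. Fix an epoch, let $x$ be the rounded weights at its start, and let $m$ users move during it. Users who have moved make no requests. By item 1, every round $t$ of the epoch satisfies
$$\mathrm{OPT}(w^t)\le\mathrm{OPT}(x)+2\varepsilon U+m,\qquad w^t(I_t)\ge x(I_t)-\varepsilon U .$$
By items 2 and 3, replacing $\mathrm{OPT}(x)$ with $\mathrm{OPT}_A(x)$ costs at most $10\varepsilon U$ in expectation. The offsets are independent of $x$ and of the lists, so Proposition 2 applies. The expected regret per round, averaged over the epoch, is at most
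$$3\varepsilon U+p\tau U+10\varepsilon U+(10\varepsilon U+3p\tau U)\le27\varepsilon U .$$

Charging $U$ to each round of the setup and of a final incomplete epoch gives
$$\mathcal R(T)\le28\,\varepsilon UT+U(T_0+\tau).$$
The theorem follows from (6), $U\le H$ and $B\le1/p$. ∎

**Complexity.** After the setup, a user stores $O(S+B)$ numbers. It performs $O(S\log S+B)$ arithmetic operations at the start of an epoch and $O(1)$ per round. The setup solves polynomially many assignment problems.

**Remark 1** (Unknown $H$). Restart the algorithm with doubling guesses for $H$, beginning at $\max\{U,S\}$. Let each run operate for the fewest epochs that last at least $B$ times as long as the next run's setup. All setups after the first then occupy at most an $\varepsilon$ fraction of the time. Every guess of at least $H$ is valid, and the runs with smaller guesses have polynomial total length. Theorem 2 thus holds without knowledge of $H$, for a larger $C$.

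**Remark 2** (A Setup Cost Is Necessary). The additive term in Theorem 2 cannot be replaced by $U$ times a function of $p$ alone. In the proof of Theorem 1, choose $r$ freely and shuffle only in round 1. By averaging, every algorithm has $\mathcal R(r)\ge(1-\delta)Ur$ for some fixed $\sigma$. The users in that instance never move, so Assumption 1 holds for every $p$.

## VI. Conclusion

Linear regret need not mean a substantial loss from decentralization. Under independent Markov mobility, synchronized users who sense only collisions can keep their long-run loss per user at $O(p^{1/5}\log^{2/5}(2/p))$ on every network. Under dependent mobility, with contact limited to servers in range, no size-free bound that vanishes with $p$ is possible.

The guarantee is asymptotic. Its constants are too large to be informative at the value $p=0.02$ measured in [1], and the setup is slow and reveals samples of each user's weights to its group. We do not claim that the exponent $1/5$ is optimal. Finding the best exponent, and calibrating prices without pooling samples, remain open.
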